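# Collapse of Gradient Descent Similarity Caches under Worst-Case Approximate Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—GRADES manages a similarity cache by moving the stored object closest to each request one gradient step toward it. Its authors suggest that this object may be found by approximate search. We show that no approximation factor 1+ε is enough, by itself, to make this safe. We study the idealized GRADES update with squared Euclidean cost and i.i.d. requests, and construct indexes that respect the factor on every query. With a constant learning rate and any atomless request distribution with compact convex support, a memoryless index gathers all objects near one point for a long-run fraction of time that tends to one as the rate tends to zero. This holds for every ε, cache size, and initial state. With sufficiently small decreasing rates, no misses, and uniform requests on a cube of dimension d ≥ 2, a time-dependent index drives a near-optimal grid to a single point with high probability. It suffices that d ≥ 1+72/ε, or that the cache has a suitable size exponential in a power of 1/ε. In fixed dimension, an exponential size is necessary. Without misses, both collapses reach the worst long-run cost that any index, however inaccurate, can cause at small learning rates.**

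## I. Introduction

A similarity cache saves a trip to the server by answering a request with a nearby object from its own memory [2], [3]. When objects are embedded in $\mathbb R^d$, the cache can also learn where to place them. GRADES, proposed by Sabnis et al. [1], does so by stochastic gradient descent: each request attracts the closest stored object.

Finding that object is expensive in high dimension. The analysis and experiments in [1] use exact search, but [1, Sect. II] suggests that approximate techniques can replace it. The standard guarantee for such a technique is that its answer is at most $1+\varepsilon$ times as far away as the closest object [4]. For serving a request, this costs at most a factor $(1+\varepsilon)^2$ in squared distance. In GRADES, however, the answer also decides which object moves, so search errors change the contents of the cache.

This paper shows that the errors can accumulate until $k$ objects are worth no more than one. We consider the idealized update analyzed in [1], with squared Euclidean cost and i.i.d. requests, and prove three results.

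First, let the learning rate be constant, as in the experiments of [1], and let the request distribution be atomless with compact convex support. If the index returns the farthest answer that its guarantee permits, the cache collapses in steady state as the rate tends to zero. This holds for every $\varepsilon>0$, dimension, cache size, and initial state. The proof relies on rare request sequences.

Second, collapse does not need rare events. Take uniform requests on a cube of dimension $d\ge2$, no misses, and sufficiently small rates satisfying the conditions of [1, Theorem IV.2]. Start from a grid of $k=n^d$ objects, which is nearly optimal. An index can reduce it to $O(\varepsilon^{-1}\log(2/\varepsilon))$ distinct positions per axis, however large $n$ is. It can reduce the grid to one point if $d\ge1+72/\varepsilon$. It can also do so in every dimension $d\geq 2$, for suitable exponentially large $n$.

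Third, in the same setting and in fixed dimension, collapse to one point is impossible for $k\le e^{c/\varepsilon}$. Enlarging the cache can therefore expose it to a failure from which a smaller cache is protected.

Our indexes are worst-case constructions. They limit what can be deduced from an approximation guarantee, and we make no claim about any particular search library.

Sect. II reviews earlier work, Sect. III gives the model, and Sect. IV presents the results. The proofs are in the appendices.

## II. Related Work

Besides GRADES, similarity caching policies include variants of LRU [2], [5] and AÇAI [6]. The latter uses approximate indexes, but optimizes a fractional allocation over the catalog rather than the positions of the objects.

With squared Euclidean cost and no misses, the GRADES update is online $k$-means. Dasgupta, Mahajan, and So [7] prove convergence to stationary points for a broad class of such algorithms, with exact search. General results on biased stochastic gradients [8] concern a fixed smooth objective. They give no bound uniform in $k$, and our cost is not smooth where objects coincide.

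Approximate assignments are common in batch $k$-means and work well empirically [9], [10], [11]. The $\delta$-$k$-means model of [12] allows any assignment within an additive tolerance, and is the closest to our model of an index. A batch algorithm can keep its cost from increasing by retaining a point's old center unless the new one is closer, as in [10]. A fresh request has no old center.

Soft assignments are known to merge centers, above a critical temperature in deterministic annealing [13] and in high dimension for fuzzy $c$-means [14]. These are the closest precedents for our merging step. Our collapse occurs for arbitrarily small errors, even in fixed dimension. Other recent failures have different causes: codewords left unused by a drifting encoder [15], or a revival rule that discards a useful center [16]. We know of no earlier collapse theorem under a $(1+\varepsilon)$ search guarantee.

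Two of our methods are standard. Comparing entry and exit times at small noise follows Freidlin and Wentzell [17], and a related argument is applied to caching in [5]. Tracking a controlled mean trajectory belongs to the ODE method of stochastic approximation [18].

## III. Problem Definition

The catalog and the request space are the same compact convex set $\mathcal X\subset\mathbb R^d$, of diameter $D$. Requests $x_0,x_1,\dots$ are i.i.d. with a law $\lambda$ that has no atoms and has support $\mathcal X$. All norms are Euclidean.

The cache state is $\mathbf y=(y^1,\dots,y^k)\in\mathcal X^k$, with $k\ge2$. Write
$$r(x,\mathbf y)=\min_i\|x-y^i\|,\qquad \operatorname{diam}(\mathbf y)=\max_{i,j}\|y^i-y^j\|.$$
As in the machine learning experiments of [1], the dissimilarity cost is the squared distance and the threshold equals the retrieval cost, which we write as $R^2>0$. The expected cost is
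$$\mathcal C(\mathbf y)=\int\min\{r(x,\mathbf y)^2,R^2\}\,d\lambda(x).$$
Its minimum over states with $k$ objects is $\mathcal C_k^*$. Since $\mathcal C$ is evaluated with exact search, our lower bounds count only the damage to the cache contents. We say that there are *no misses* if $R\ge D$.

Fix $\varepsilon\in(0,1]$. Object $i$ is *admissible* for $x$ if
$$\|x-y^i\|\le(1+\varepsilon)\,r(x,\mathbf y).$$
An *$\varepsilon$-index* is a rule that always returns an admissible object. It may use the time, the past, and its own random coins. If it returns $i_t$ and $\|x_t-y_t^{i_t}\|\le R$, the request is a hit and
$$y_{t+1}^{i_t}=y_t^{i_t}+\eta_t\,(x_t-y_t^{i_t}).\tag{1}$$
Nothing else moves. The rates $\eta_t\in(0,1]$ are deterministic.

This is update (4) of [1], with a factor 2 absorbed into the rate. The projection term is inactive because objects stay in $\mathcal X$. In the implementation of GRADES, (1) governs the virtual cache. We do not model the physical cache or grafting.

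The following standard calculations, proved in App. A, provide benchmarks.

**Proposition III.1.** *Assume that there are no misses.*

*(a) For any rule selecting $i_t$, admissible or not,*
$$\sum_{t<T}\eta_t(1-\eta_t)\,\mathbb E\,\mathcal C(\mathbf y_t)\le kD^2+\mathcal C_1^*\sum_{t<T}\eta_t.$$

*(b) With exact search, $\mathbb E\,\mathcal C(\mathbf y_T)\le\mathcal C(\mathbf y_0)+D^2\sum_{t<T}\eta_t^2$.*

*(c) With exact search, constant rate $\eta$, uniform requests on $[0,1]$, and distinct initial objects, $\limsup_T T^{-1}\sum_{t<T}\mathbb E\,\mathcal C(\mathbf y_t)$ tends to $\mathcal C_k^*=1/(12k^2)$ as $\eta\to0$.*

By (a), at small rates no index can push the long-run expected cost, averaged with weights $\eta_t$, appreciably above the single-object cost $\mathcal C_1^*$. We will show that an $\varepsilon$-index can reach this ceiling.

## IV. Collapse of the Gradient-based Algorithm

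### A. Constant Learning Rate

Let FAR be the index that returns the farthest admissible object, breaking ties by object number. It is deterministic and memoryless, and it does not know $\lambda$.

When the objects are close together, all of them are admissible for most requests. FAR then moves the one that lags behind, which tightens the group. Only requests very near the group can pull it apart, and these become rarer as the group shrinks.

To quantify this, rescale so that $D=1$, and set
$$V=\sum_i\|y^i-\bar y\|^2,\qquad \bar y=\frac1k\sum_i y^i.$$
Then $V\le k$ and $\operatorname{diam}(\mathbf y)^2\le2V$. Throughout this subsection $\eta_t=\eta$, and constants do not depend on $\eta$ or on the initial state.

**Lemma IV.1.** *For every $v>0$ there is a constant $A$ such that, under any $\varepsilon$-index, the time to reach $V\le v$ is stochastically dominated by a law of mean at most $A^{1/\eta}$ that does not depend on the initial state.*

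Leaving the collapsed region takes much longer.

**Lemma IV.2.** *For all sufficiently small $v>0$, under FAR and from any state with $V\le v/2$, the time to reach $V>v$ exceeds $\frac14\big(v/(8k\eta)\big)^{1/\eta}$ with probability at least $1/4$.*

**Theorem IV.3.** *For every $\delta>0$ there is a constant $K$ such that, under FAR, for every constant rate $\eta$ and every initial state, almost surely*
$$\limsup_{T\to\infty}\frac1T\,\#\{t<T:\operatorname{diam}(\mathbf y_t)>\delta\}\le(K\eta)^{1/\eta}.$$
*Consequently, almost surely $\liminf_T T^{-1}\sum_{t<T}\mathcal C(\mathbf y_t)\ge\mathcal C_1^*-o(1)$, where the error term is deterministic and tends to zero with $\eta$.*

The proofs are in App. B. For example, take uniform requests on $[0,1]$, no misses, and distinct initial objects. As $\eta\to0$, the steady-state cost tends to $1/(12k^2)$ with exact search. With FAR it tends to $1/12$, for every $\varepsilon>0$.

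### B. Decreasing Learning Rate

Our bound on the waiting time in Lemma IV.1 is exponential in $1/\eta$. We now obtain collapse along typical request sequences.

For the rest of Sect. IV, requests are uniform on $[0,1]^d$, there are no misses, and $k=n^d$. The initial state is the *grid* formed by the centers of the $n^d$ subcubes of side $1/n$. Its cost is $d/(12n^2)$.

The sphere bound [19, Ch. 2] states that $\mathcal C_k^*\ge\frac d{d+2}(kv_d)^{-2/d}$, where $v_d$ is the volume of the unit ball. The grid is thus within a factor $\pi e/6<1.43$ of optimal in every dimension, and within 5% in the plane.

A *$\gamma$-schedule* is a sequence of rates with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\gamma$. Under such a schedule, exact search raises the expected cost by at most $d\gamma$ (Proposition III.1(b)).

We say that the grid can be *driven to* $\mathbf z$ if, for every $\delta>0$, there is $\gamma>0$ with the following property: for every $\gamma$-schedule, some $\varepsilon$-index makes $\mathbf y_t\to\mathbf z$ with probability at least $1-\delta$. Here $\gamma$ may depend on $k$, $d$, and $\varepsilon$.

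**Theorem IV.4.** *Let $d\ge2$. There are integers*
$$N_\varepsilon=O\big(\varepsilon^{-1}\log(2/\varepsilon)\big),\qquad n_\varepsilon=\exp O\big(\varepsilon^{-5/2}\log^2(2/\varepsilon)\big),$$
*independent of $d$, with the following properties.*

*(a) If $n\ge N_\varepsilon$, the grid can be driven to a state with only $N_\varepsilon^d$ distinct objects and cost $d/(12N_\varepsilon^2)$.*

*(b) If $d\ge1+72/\varepsilon$, the grid can be driven to the state with all objects at the center of the cube, whose cost is $\mathcal C_1^*=d/12$.*

*(c) The conclusion of (b) holds for every $d\ge2$ if $n\ge n_\varepsilon$ and $N_\varepsilon$ divides $n$.*

The proof, in App. C, combines three operations.

*1) Compressing:* The index can hold the grid in equilibrium while consecutive spacings along an axis differ by a factor $1+\varepsilon/2$. Over many layers these factors compound, so two chosen layers can be brought very close.

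*2) Merging:* For half of the requests, the distance in the other coordinates now hides the difference between the two layers. The index uses these requests to bring the layers together. Once merged, they are tied for every request, and keeping them together uses none of the tolerance. The tolerance is then available for the next pair.

*3) Retracting:* Compression stops working when few layers remain. But a layer made of many coincident layers moves slowly, because its objects share its requests. The index builds layers of geometrically increasing multiplicity. It passes the outward pull on the outermost layer to its slower neighbor, and draws the outermost layer inward. Repeating this removes all layers but one.

### C. The Cache Size Needed for Collapse

The third operation uses exponentially many objects. This cannot be avoided.

**Theorem IV.5.** *For every $d$ there is $c>0$ such that the following holds whenever $n\ge2$ and $k=n^d\le e^{c/\varepsilon}$. For every $\delta>0$ there is $\gamma>0$ such that, starting from the grid, under every $\gamma$-schedule and every $\varepsilon$-index,*
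$$\Pr\big(\operatorname{diam}(\mathbf y_t)\ge c\text{ for all }t\big)\ge1-\delta.$$

The proof is in App. D. For fixed $d\ge2$, let $k^*(\varepsilon)$ be the size of the smallest grid with $n\ge2$ that can be driven to a single point. Theorems IV.4 and IV.5 give
$$\Omega(\varepsilon^{-1})\le\log k^*(\varepsilon)\le O\big(\varepsilon^{-5/2}\log^2(2/\varepsilon)\big).$$

## V. Conclusions

An approximation guarantee that is adequate for serving requests does not protect a cache that learns from the answers. Under worst-case $(1+\varepsilon)$-approximate search, the GRADES update can lose the benefit of all its objects but one. Any cost guarantee for GRADES with approximate search that beats the single-object cost for all large caches therefore needs a further assumption or a change to the policy.

We have not determined the exponent of $1/\varepsilon$ in $\log k^*(\varepsilon)$. It also remains open which properties of practical indexes rule out collapse.

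## Appendix A: Proof of Proposition III.1

(a) Let $m=\mathbb E x$, so that $\mathcal C_1^*=\mathbb E\|x-m\|^2$. We have
$$\|y+\eta(x-y)-m\|^2=(1-\eta)\|y-m\|^2+\eta\|x-m\|^2-\eta(1-\eta)\|x-y\|^2.$$
Hence the expected increment of $\sum_i\|y_t^i-m\|^2$ is at most $\eta_t\mathcal C_1^*-\eta_t(1-\eta_t)\mathbb E\,\mathcal C(\mathbf y_t)$. Sum over $t$.

(b) Let $f_i$ be the integral of $x-y_t^i$ over the requests assigned to object $i$. The mean displacement of that object is $\eta_tf_i$. Evaluating the new state with the old assignment gives
$$\mathbb E[\mathcal C(\mathbf y_{t+1})\mid\text{past}]\le\mathcal C(\mathbf y_t)-2\eta_t\sum_i\|f_i\|^2+D^2\eta_t^2.\tag{2}$$
Sum over $t$.

(c) Each object moves within its own Voronoi cell, so the objects stay distinct and ordered. Set $g_0=2y^1$, $g_i=y^{i+1}-y^i$, and $g_k=2(1-y^k)$. Then $f_i=(g_i^2-g_{i-1}^2)/8$. On the compact set of weakly ordered states, this formula makes $\sum_if_i^2$ a continuous function that vanishes only at the optimal grid. By (2), its long-run expected average is at most $\eta/2$. The claim follows by continuity of $\mathcal C$. ∎

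## Appendix B: Proof of Theorem IV.3

Let $V'$ be the value of $V$ after a hit on object $i$. Since $\sqrt V$ is the norm of an orthogonal projection of $\mathbf y$,
$$\sqrt{V'}\le\sqrt V+\eta\|x-y^i\|,\tag{3}$$
$$V'\le V+2\eta\,(y^i-\bar y)\cdot(x-y^i)+\eta^2\|x-y^i\|^2.\tag{4}$$
Compactness and full support give $\inf_{z\in\mathcal X}\lambda(B(z,\rho))>0$ for every $\rho>0$. The absence of atoms gives $\sup_z\lambda(B(z,\rho))\to0$ as $\rho\to0$.

*Proof of Lemma IV.1.* Suppose that $V>v$. Some object $j$ satisfies $y^j-\bar y=\ell u$, with $\|u\|=1$ and $\ell\ge\sigma:=\sqrt{v/k}$.

Put $\rho_l=100^{-l}\min\{\sigma,R\}$. One of the $k$ shells $\rho_{l+1}<\|y-y^j\|\le\rho_l$, $0\le l<k$, contains no object. Let $\rho$ be its outer radius. The point $z=y^j-\rho u/5$ lies in $\mathcal X$ by convexity.

Consider a request $x\in B(z,\rho/100)$. Every admissible object $y^i$ is within $0.42\rho$ of $x$, so the request is a hit. That object is within $0.63\rho$ of $y^j$, and therefore within $\rho/100$ of it. Thus
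$$\|(y^i-\bar y)-\ell u\|\le\ell/100,\qquad\|(x-y^i)+\rho u/5\|\le\rho/50.$$
These bounds give $(y^i-\bar y)\cdot(x-y^i)\le-\ell\rho/6$. By (4), $V'\le V-\eta\sigma\rho/7$.

So, while $V>v$, each request lowers $V$ by at least $\eta\sigma\rho_k/7$ with probability at least $p=\inf_{z\in\mathcal X}\lambda(B(z,\rho_k/100))$. From any state, a block of $L=\lceil7k/(\eta\sigma\rho_k)\rceil$ requests reaches $V\le v$ with probability at least $p^L$. The hitting time is dominated by $L$ times a geometric variable, with mean $Lp^{-L}\le(2/p)^L\le A^{1/\eta}$. ∎

*Proof of Lemma IV.2.* Put $W=(V/v)^{1/\eta}$ and $\omega=(8k\eta/v)^{1/\eta}$. We claim that the next value $W'$ satisfies $\mathbb EW'\le W+\omega$ whenever $V\le v$.

If $V<2k\eta$, then (3) gives $V'\le8k\eta$, so $W'\le\omega$.

Now let $2k\eta\le V\le v$. Call $x$ *near* if $r(x,\mathbf y)<\sqrt{2V}/\varepsilon$. This has probability at most
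$$\alpha=k\sup_z\lambda\big(B(z,\sqrt{2v}/\varepsilon)\big).$$
The answer to a near request is within $3\sqrt V/\varepsilon$ of it, so (3) gives $W'\le e^{6/\varepsilon}W$.

For any other request, all objects are admissible. FAR returns the farthest one, so
$$\|x-y^i\|^2\ge\frac1k\sum_j\|x-y^j\|^2=\|x-\bar y\|^2+\frac Vk.$$
It follows that
$$2(y^i-\bar y)\cdot(x-y^i)=\|x-\bar y\|^2-\|x-y^i\|^2-\|y^i-\bar y\|^2\le-V/k.$$
On a hit, (4) gives $V'\le V-\eta V/k+\eta^2\le(1-\eta/(2k))V$, and so $W'\le e^{-1/(2k)}W$. On a miss, $W'=W$.

If $\sqrt{2v}\le R/2$, every request in $B(y^1,R/2)$ is a hit. Hits then have probability at least $h=\inf_{z\in\mathcal X}\lambda(B(z,R/2))$. Therefore
$$\mathbb EW'/W\le1+\alpha e^{6/\varepsilon}-(h-\alpha)(1-e^{-1/(2k)}).$$
This is at most 1 for small $v$, which proves the claim.

Let $S$ be the first time at which $V>v$, that is, $W>1$. Initially $W\le1/2$, so optional stopping gives $\Pr(S\le t)\le1/2+t\omega$. Take $t=\lfloor1/(4\omega)\rfloor$. ∎

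*Proof of Theorem IV.3.* Choose $v\le\delta^2/2$ small enough for Lemma IV.2, and take $A$ from Lemma IV.1 applied to $v/2$. Divide time into alternating periods: an outer period lasts until $V\le v/2$, and an inner period lasts until $V>v$. During inner periods the diameter is at most $\delta$.

Conditionally on the past, each outer length is dominated by a fixed law of mean at most $A^{1/\eta}$. Each inner length dominates a fixed law of mean $1/(16\omega)$. By the strong law of large numbers, the upper density of the outer periods is almost surely at most
$$16\omega A^{1/\eta}\le(128kA\eta/v)^{1/\eta}.$$
If some inner period is infinite, that density is zero.

Finally, $\operatorname{diam}(\mathbf y)\le\delta$ implies $\mathcal C(\mathbf y)\ge\mathcal C_1^*-2R\delta$, and $\delta$ is arbitrary. ∎

## Appendix C: Proof of Theorem IV.4

### A. Steering the Cache

In this appendix and the next, *with high probability* means with probability tending to one as $\gamma\to0$, uniformly over $\gamma$-schedules and over the indexes and initial states considered. The *drift* of a smooth function $\Phi$ at time $t$ is the conditional expectation of $\nabla\Phi(\mathbf y_t)\cdot(\mathbf y_{t+1}-\mathbf y_t)$.

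**Lemma C.1.** *Fix a smooth $\Phi$ and $b_1<b_2$. With high probability, there are no times $t_1<t_2$ such that $\Phi(\mathbf y_{t_1})\ge b_2$, $\Phi(\mathbf y_{t_2})<b_1$, and the drift is nonnegative at all times strictly between them.*

*Proof.* By Taylor's formula, an increment of $\Phi$ is the sum of its drift, a martingale increment $M_{t+1}-M_t=O(\eta_t)$, and an error $O(\eta_t^2)$. The first increment is $O(\sqrt\gamma)$. Such times would force $b_2-b_1\le O(\sqrt\gamma)+2\sup_t|M_t|$. Doob's inequality gives $\mathbb E\sup_tM_t^2=O(\gamma)$. ∎

Put $q=1+\varepsilon/2$. A *plan* $\pi$ proposes object $i$ for request $x$ with probability $\pi_i(x)$. It is *valid at* $\mathbf z$ if it only proposes objects with $\|x-z^i\|\le q\,r(x,\mathbf z)$. Its masses and velocities are
$$m_i=\int\pi_i(x)\,dx,\qquad f_i^\pi(\mathbf y)=\int\pi_i(x)(x-y^i)\,dx.$$
Note that $f_i^\pi(\mathbf y)=f_i^\pi(\mathbf z)-m_i(y^i-z^i)$. The plan *holds* $\mathbf z$ if it is valid there, all masses are positive, and $\mathbf f^\pi(\mathbf z)=0$.

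An index *follows* $\pi$ by returning the proposal if it is admissible in the actual state, and a nearest object otherwise. This is always an $\varepsilon$-index. If $\pi$ is valid at $\mathbf z$ and $e=\|\mathbf y-\mathbf z\|$, the mean step from $\mathbf y$ is
$$\eta_t\big(\mathbf f^\pi(\mathbf y)+\mathbf b\big),\qquad\|\mathbf b\|\le K_0e^2,\quad K_0=240k/\varepsilon^2.\tag{5}$$
Indeed, if $r=r(x,\mathbf z)\ge6e/\varepsilon$, then $qr+e\le(1+\varepsilon)(r-e)$, so the proposal is accepted. The remaining requests have probability at most $12ke/\varepsilon$. For them, both the proposal and the answer are within $10e/\varepsilon$ of $x$.

Write $\mathbf z\leadsto\mathbf z'$ if for every $\delta>0$ there is $\gamma>0$ with the following property. For every $\gamma$-schedule there are an $\varepsilon$-index and a time $t$ such that $\Pr(\|\mathbf y_t-\mathbf z'\|\le\delta)\ge1-\delta$ whenever $\|\mathbf y_0-\mathbf z\|\le\gamma$. This relation is transitive, because a tail of a $\gamma$-schedule is a $\gamma$-schedule.

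**Lemma C.2.**

*(a) Suppose $\pi$ holds $\mathbf z$ with masses at least $m$. From any state within $m/(4K_0)$ of $\mathbf z$, following $\pi$ gives $\mathbf y_t\to\mathbf z$ with high probability.*

*(b) Suppose $\mathbf z$ and $\mathbf z'$ are joined by a continuous path of held states, with masses bounded away from zero. Then $\mathbf z\leadsto\mathbf z'\leadsto\mathbf z$.*

*(c) Suppose $\mathbf z(s)$, $0\le s\le S$, is a $C^1$ path of states with $\dot{\mathbf z}(s)=\mathbf f^{\pi_s}(\mathbf z(s))$, where $\pi_s$ is valid at $\mathbf z(s)$. Then $\mathbf z(0)\leadsto\mathbf z(S)$.*

*Proof.* (a) For $e\le m/(2K_0)$, (5) gives
$$(\mathbf y-\mathbf z)\cdot(\mathbf f^\pi(\mathbf y)+\mathbf b)\le-me^2/2.$$
By Lemma C.1 with $\Phi=-e^2$, the state stays in this ball with high probability. Let $Z_t$ equal $e_t^2$ before the first exit and zero from then on. Then
$$\mathbb E[Z_{t+1}\mid\text{past}]\le(1-m\eta_t)Z_t+d\eta_t^2.$$
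So $\mathbb EZ_t\to0$, uniformly in the initial state. Also, $Z_t+d\sum_{u\ge t}\eta_u^2$ is a nonnegative supermartingale. Hence $Z_t\to0$ almost surely.

(b) Let $m$ bound the masses from below. The proof of (a) shows that $\leadsto$ holds between any two states on the path at distance at most $m/(8K_0)$. Use finitely many such steps.

(c) Put $s_t=\sum_{u<t}\eta_u$, and follow $\pi_{s_t}$ at time $t$ while $s_{t+1}\le S$. By (5), the errors $e_t=\|\mathbf y_t-\mathbf z(s_t)\|\le\sqrt{kd}$ satisfy
$$e_t\le e_0+(1+K_0\sqrt{kd})\sum_{u<t}\eta_ue_u+\|M_t\|+o(1).$$
Here $M_t$ is a martingale with $\mathbb E\sup_t\|M_t\|^2=O(\gamma)$. The last term is the Riemann sum error for the continuous function $\dot{\mathbf z}$, and vanishes with $\gamma$. The discrete Gronwall inequality finishes the proof. ∎

### B. Working on One Axis

Label the objects by $(i_1,\dots,i_d)\in\{1,\dots,n\}^d$. We use states in which this object is at $(a^1_{i_1},\dots,a^d_{i_d})$, for nondecreasing sequences $a^1,\dots,a^d$.

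The distinct values of $a^j$ are the *levels* of axis $j$, and each has a multiplicity. An axis is *$N$-regular* if its levels are $(2l-1)/(2N)$, $1\le l\le N$. It is *balanced* if, in addition, the multiplicities are equal. If all axes are regular, the plan that chooses uniformly among the nearest objects holds the state.

We change one *active* axis at a time. Its entries are divided into groups of equal entries, one group per level, except that two groups may coincide at the end of a move. A *line plan* $p$ assigns each $u\in[0,1]$ to a random group. The *force* on a group $G$ at position $a$ is $F_G=\int p_G(u)(u-a)\,du$.

An assignment is *close* if $|u-a|$ is at most $q$ times the distance from $u$ to the nearest level. A line plan is *$\tau$-valid* if it equals $(p'+p'')/2$, where:

- $p'$ makes only close assignments;
- each assignment of $p''$ is close or has $|u-a|\le\tau$.

**Lemma C.3.** *Suppose that the other axes are regular, each with at most $N'$ levels, and that*
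$$\tau\le\frac1{N'}\sqrt{\frac{\varepsilon\max\{2,d-1\}}{32}}.\tag{6}$$
*Then a $\tau$-valid line plan yields a valid plan with the following properties. An object in a group $G$ of $M$ entries has mass $\kappa\int p_G/M$, velocity $\kappa F_G/M$ along the active axis, and velocity zero along the others. The factor $\kappa>0$ depends only on the other axes and the object's labels on them. It is the same for all objects if those axes are balanced.*

*Proof.* On each other axis, choose the nearest level and a uniform entry at that level. Let $\xi$ be the total squared distance on these axes, and let $\xi_0$ be its median.

Each of the $d-1$ independent terms of $\xi$ exceeds $1/(16N'^2)$ with probability at least $1/2$. So at least $\lceil(d-1)/2\rceil$ of them do so with probability at least $1/2$. By (6), $\tau^2\le\varepsilon\xi_0$.

On the active axis, use $p'$ if $\xi<\xi_0$ and $p''$ otherwise, and choose a uniform entry in the selected group. A close assignment gives a valid proposal. Any other proposal has squared distance at most $\tau^2+\xi\le(1+\varepsilon)\xi\le q^2\xi$, so it is valid too.

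Within each cell of the grid formed by the other axes, the set $\{\xi<\xi_0\}$ has half the volume and is symmetric about the center. This gives the stated masses and velocities. The factor $\kappa$ is the volume of the cell divided by the product of its multiplicities. ∎

### C. Compressing and Merging

**Lemma C.4.** *In the setting of Lemma C.3, let the active axis of $\mathbf z$ be $N$-regular with $N\ge2$, and suppose that*
$$\tau\ge\frac3{2\max\{N,q^{(N-2)/2}\}}.\tag{7}$$
*Obtain $\mathbf z'$ by joining any two adjacent levels and respacing the axis to be $(N-1)$-regular. Then $\mathbf z\leadsto\mathbf z'\leadsto\mathbf z$.*

*Proof.* Let the pair be levels $l_0$ and $l_0+1$. For $b\in[1,q]$ and $\theta\in[0,1]$, put
$$\Sigma_b=\sum_{l=1}^{N-1}b^{|l-l_0|},\qquad w=\frac1{\theta+\Sigma_b}.$$
Cut $[0,1]$ into $N-1$ consecutive intervals. Interval $l_0$ has length $(1+\theta)w$, and each other interval $l$ has length $wb^{|l-l_0|}$.

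Place the two groups of the pair at offsets $\pm\theta w/2$ from the midpoint of interval $l_0$. Place the other groups, in order, at the midpoints of the other intervals.

Assign each of the other intervals to its own group. These groups feel no force. The assignments are close: in an interval of half-length $h$, the group is within $h$ of every point, and every other group is at least $h/q$ from the interval.

In interval $l_0$, assign a request to the farther member of the pair with probability
$$\rho=\frac{1-\theta}{2(1+\theta)}\le\frac12,$$
and otherwise to the nearer member, which is a nearest level. The mean offset of the requests received by the right member is
$$(1-2\rho)\,\frac{(1+\theta)w}4=\frac{\theta w}2.$$
So its force vanishes, as does that of the left member by symmetry. Every group receives mass at least $w/2$.

Move $(b,\theta)$ along the segments
$$(1,1)\to(q,1)\to(q,0)\to(1,0).$$
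This path joins $\mathbf z$ to $\mathbf z'$. On the first segment $\rho=0$, and on the last the two members coincide, so all assignments there are close.

On the middle segment, the farther member is at distance at most
$$\frac{\theta+1/2}{\theta+\Sigma_q}\le\frac3{2(1+\Sigma_q)}\le\tau,$$
because $1+\Sigma_q\ge\max\{N,q^{(N-2)/2}\}$. Since $\rho\le1/2$, the line plan is $\tau$-valid. Apply Lemmas C.3 and C.2(b). ∎

*Proof of Theorem IV.4(a) and (b).* Let $N_\varepsilon$ be the least positive integer such that
$$q^{(N-2)/2}\ge6N/\sqrt\varepsilon\quad\text{for all }N>N_\varepsilon.$$
Then $N_\varepsilon=O(\varepsilon^{-1}\log(2/\varepsilon))$.

Always merge on an axis with the largest number $N$ of levels, so that we may take $N'=N$. If $N>N_\varepsilon$, then $\tau=\sqrt\varepsilon/(4N)$ satisfies (6) and (7). We can therefore make every axis $N_\varepsilon$-regular, with any prescribed positive multiplicities summing to $n$.

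If $d-1\ge72/\varepsilon$, then $\tau=3/(2N)$ satisfies both conditions for every $N\ge2$. We can then make every axis 1-regular.

In both cases the final state is held, and Lemma C.2(a) gives convergence to it. ∎

### D. Retracting

Put $\tau=\sqrt\varepsilon/(4N_\varepsilon)\le1/4$, and let $N$ be the least odd integer with $N\ge8/(\varepsilon\tau)$. Define
$$w=1/N,\qquad B=\lceil128N/\tau^2\rceil,\qquad n_\varepsilon=(B+1)^N.$$
Then $N>N_\varepsilon$ and $\log n_\varepsilon=O(\varepsilon^{-5/2}\log^2(2/\varepsilon))$.

For $n\ge n_\varepsilon$, a *ladder* is an $N$-regular axis with the following multiplicities. Number the noncentral levels $0,\dots,N-2$, first from the right end inward and then from the left end inward. Level $l$ has multiplicity $(B+1)^l$. The central level has all remaining entries, of which there are at least $(B+1)^{N-1}$.

**Lemma C.5.** *Suppose that the active axis of $\mathbf z$ is a ladder, and that the other axes are balanced with at most $N_\varepsilon$ levels. Obtain $\mathbf z'$ by making the active axis 1-regular. Then $\mathbf z\leadsto\mathbf z'$.*

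*Proof.* By Lemmas C.3 and C.2(c), we may move each group with velocity $\kappa F_G/M$, for one common $\kappa$, under any $\tau$-valid line plans.

There are $N-1$ stages. In stage $l$, the *tip* is group $l$ together with the groups it has absorbed. It is an outermost group, and we move it inward until it meets its neighbor. Its multiplicity satisfies
$$M\le\sum_{j\le l}(B+1)^j\le(B+1)^{l+1}/B.$$
Every other group therefore has multiplicity at least $BM$.

We show inductively that a stage moves each other group by at most $w^2/8$. Each group then stays within $w/8$ of its original position until it becomes the tip. In particular, the other groups remain distinct and ordered, and each stage begins with a gap of at most $5w/4$ between the tip and its neighbor.

By symmetry, suppose that the tip is on the right, at position $a$. Define two line plans.

- The plan $p'$ uses the nearest group, except that it assigns every $u>a+4w/\varepsilon$ to the tip's neighbor. These assignments are close as long as the gap is at most $2w$.
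- The plan $p''$ agrees with $p'$, except that it assigns all of $[a-\tau,a]$ to the tip. This interval lies in $[0,1]$, since $a\ge1/2-w/8$.

Their average is $\tau$-valid. As $w\le\varepsilon\tau/8$, the force on the tip is at most
$$\frac12\Big(\frac{4w}\varepsilon\Big)^2-\frac12\cdot\frac{\tau^2}2\le-\frac{\tau^2}8.$$
Every other force has absolute value at most 1. The forces are Lipschitz functions of the ordered positions, so they define a $C^1$ trajectory.

The tip moves inward with speed at least $\kappa\tau^2/(8M)$. Every other group has at most $8/(B\tau^2)\le w/16$ times the tip's speed. The gap thus decreases and closes in finite time. The tip travels at most $2w$, and each other group at most $w^2/8$. This completes the induction.

After the last stage one group remains. Assigning every request to it makes its position converge to $1/2$, so a finite trajectory comes arbitrarily close to $\mathbf z'$. ∎

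*Proof of Theorem IV.4(c).* Since $N_\varepsilon$ divides $n$, the proof of (a) lets us make all axes balanced with $N_\varepsilon$ levels. Now treat the axes in turn.

On the active axis, reverse the merges to recover $n$ levels, and then merge them into a ladder. Lemma C.4 applies because the larger number of levels in each merge exceeds $N_\varepsilon$, while the other axes have at most $N_\varepsilon$ levels. Lemma C.5 then makes the axis 1-regular, and hence balanced.

After $d$ rounds all objects are at the center. Lemma C.2(a) gives convergence. ∎

## Appendix D: Proof of Theorem IV.5

Translate the cube to $Q=[-1/2,1/2]^d$, and put
$$\beta=3\varepsilon d,\qquad\theta=1/64,\qquad s=e^{-18}5^{-d}/512.$$
We have $\beta\log k\le3dc$ and $k\ge2$. By choosing $c\le s/2$ small, we may assume that $\beta\log k\le s^2/8$, that $\beta\le s^3$, and that $\beta$ is below any further constant depending on $d$.

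To bound a drift, condition on the past and on the index's coins. The answer is then a measurable function $Y(x)$ with values among the objects, and
$$\|x-Y(x)\|^2\le\|x-y^i\|^2+\beta\quad\text{for all }i.\tag{8}$$
Adding two instances of (8) gives
$$(x-x')\cdot(Y(x)-Y(x'))\ge-\beta.\tag{9}$$

*Step 1: A cache of small diameter is near the center.* Let $u$ be a signed coordinate vector. Put $a=2\theta/\beta$ and $\Phi=\sum_ie^{a\,u\cdot y^i}$. Suppose that $\Phi\le e^{-a\theta}$, so that $u\cdot y^i\le-\theta$ for all $i$.

Parametrize a line parallel to $u$ by $t=u\cdot x$, and write $\phi(t)=u\cdot Y(x)$. For $t>0$, (9) gives $\phi(t)\ge\phi(-t)-\beta/(2t)$. Hence
$$t\big(e^{a\phi(t)}-e^{a\phi(-t)}\big)\ge-\theta e^{a\phi(-t)}.$$
It follows that
$$\int_{-1/2}^{1/2}e^{a\phi(t)}(t-\phi(t))\,dt\ge\int_{-1/2}^{1/2}e^{a\phi(t)}(t+\theta)\,dt\ge0.$$
Integrating over lines shows that $\Phi$ has nonnegative drift at such states.

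Initially $\Phi\ge1$. By Lemma C.1, with high probability $\Phi\ge e^{-2a\theta}$ at all times, for all $2d$ choices of $u$. On this event,
$$\max_iu\cdot y^i\ge-2\theta-(\log k)/a\ge-3\theta.$$
So, whenever the diameter is at most $s\le\theta$, all objects lie in $[-1/16,1/16]^d$.

*Step 2: A potential for the diameter.* Let
$$\Psi=\sum_{i,j}e^{\|y^i-y^j\|^2/\beta}.$$
If $\Psi\le e^{s^2/\beta}$, the diameter is at most $s$. If $\Psi\ge e^{s^2/(2\beta)}$, its square is at least $s^2/2-2\beta\log k\ge s^2/4$. The grid has diameter at least $1/2$, so initially $\Psi\ge e^{s^2/\beta}$.

By Step 1 and Lemma C.1, it now suffices to show that $\Psi$ has nonnegative drift whenever the diameter is in $[s/2,s]$ and all objects lie in $[-1/16,1/16]^d$. Fix such a state.

For a fixed $j$, define
$$\omega(x)=e^{\|Y(x)-y^j\|^2/\beta},\qquad g(x)=(Y(x)-y^j)\cdot(x-Y(x)).$$
The drift is a positive multiple of $\sum_jI_j$, where $I_j=\int_Q\omega g$. By (8),
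$$2g(x)=\|x-y^j\|^2-\|x-Y(x)\|^2-\|Y(x)-y^j\|^2\ge-2s^2.\tag{10}$$
We will offset the negative contributions with those of the set $P=\{x\in Q:g(x)\ge s/256\}$.

*Step 3: Finding requests that pull outward.* Call $(x,y)$ an *outer pair* if $x\in Q$, the object $y$ satisfies (8) in place of $Y(x)$, and $U=y-y^j$ has norm at least $s/4$. Put
$$\rho=\sqrt{\beta/s}\le s,\qquad T(x,y)=\frac{x+y}2+\frac U{8s}.$$
The ball $B(T(x,y),\rho)$ lies in $Q$, because $1/4+1/32+1/8+s<1/2$. We claim that every $x'$ in this ball satisfies
$$\omega(x')\ge e^{-18}e^{\|U\|^2/\beta}\qquad\text{and}\qquad x'\in P.\tag{11}$$

Write $x'=T(x,y)+\xi$ and $\Delta=Y(x')-y$. Applying (8) at $x$ and at $x'$ gives
$$2(x-y)\cdot\Delta\le\|\Delta\|^2+\beta,$$
$$\|\Delta\|^2\le\Big(x-y+\frac U{4s}+2\xi\Big)\cdot\Delta+\beta.$$
Since $2\xi\cdot\Delta\le\|\Delta\|^2/2+2\rho^2$, we obtain
$$U\cdot\Delta\ge-4s(2\rho^2+3\beta/2)\ge-9\beta.$$
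Thus $\|U+\Delta\|^2\ge\|U\|^2-18\beta$, which is the first claim.

For the second, use the identity in (10) at $x'$ together with (8). The calculation in (10) also gives $U\cdot(x-y)\ge-s^2$. Therefore
$$\begin{aligned}2g(x')&\ge\|x'-y^j\|^2-\|x'-y\|^2-2s^2\\&\ge U\cdot(x-y)+\frac{\|U\|^2}{4s}+2U\cdot\xi-2s^2\\&\ge\frac s{64}-5s^2\ \ge\ \frac s{128}.\end{aligned}$$

*Step 4: Bounding the overlap.* Let $E=\{x\in Q:\|Y(x)-y^j\|\ge s/4\}$, and put $T_x=T(x,Y(x))$. For $x,z\in E$, (9) and $1/2+1/(8s)\le1/(4s)$ give
$$(T_x-T_z)\cdot(x-z)\ge\frac{\|x-z\|^2}2-\frac{\rho^2}4.$$
If $B(T_x,\rho)$ and $B(T_z,\rho)$ meet, the left side is at most $2\rho\|x-z\|$, which forces $\|x-z\|\le5\rho$. So the set of $x\in E$ whose ball contains a given point has volume at most $5^dv_d\rho^d$.

Integrating (11) over these balls and applying Fubini's theorem gives
$$\int_E\omega\le e^{18}5^d\int_P\omega.$$
Outside $E$ we have $\omega\le e^{s^2/(16\beta)}$. By (10) and the choice of $s$,
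$$I_j\ge\frac s{256}\int_P\omega-s^2\int_E\omega-s^2e^{s^2/(16\beta)}\ge\frac s{512}\int_P\omega-e^{s^2/(16\beta)}.$$

For at least one $j$ there is an $i$ with $\|y^i-y^j\|\ge s/2$. For that $j$, apply (11) to the outer pair $(y^i,y^i)$. Since $k\le e^{s^2/(8\beta)}$,
$$\sum_jI_j\ge\frac{s\,e^{-18}v_d}{512}\Big(\frac\beta s\Big)^{d/2}e^{s^2/(4\beta)}-e^{3s^2/(16\beta)}.$$
This is positive when $\beta$ is small enough in terms of $d$. Hence, with high probability, the diameter stays at least $s/2\ge c$ at all times. ∎
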